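# Kernel Ridge Regression Tuned by Marginal Likelihood in Large Dimensions: Saturation at $s=1/2$ and Exact Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) is the posterior mean of a Gaussian process, and its hyperparameters are commonly chosen by maximizing the marginal likelihood. We determine the generalization error of this estimator for inner product kernels on $\mathbb S^d$, when $n\asymp d^\gamma$, the noise level is unknown and the true function lies in $[\mathcal H]^s$. We first keep the bandwidth fixed and find the exact order of the error. The estimator saturates as soon as $s>1/2$, so it can be polynomially suboptimal even when the true function belongs to $\mathcal H$. We then let the likelihood also choose the bandwidth, and show that saturation disappears. For every $s>0$ and $\gamma>s$, the estimator attains the minimax error with the exact Pinsker constant, without knowing $s$ or the radius. More strongly, outside the nearly parametric range it matches the best rotation-equivariant linear estimator for each individual true function. For non-integer $\gamma$, this requires only square integrability.

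## 1 Introduction

In fixed dimension, optimally regularized KRR is minimax optimal under the source condition $f\in[\mathcal H]^s$ for $s\le2$, and it saturates for $s>2$. Zhang et al. (2024) discovered that the threshold changes in large dimensions. For inner product kernels on the sphere with $n\asymp d^\gamma$, they found the exact rate of KRR under the best regularization parameter. This rate is minimax for $s\le1$. For every $s>1$ it is too slow on some intervals of $\gamma$.

That regularization parameter depends on the unknown $s$, and the kernel is fixed in advance. A user of Gaussian process regression proceeds differently. The amplitude of the kernel and the noise variance, whose ratio determines the ridge, are fitted by marginal likelihood, often together with the bandwidth (Rasmussen and Williams, 2006). This suggests a question: *what becomes of the large-dimensional saturation effect when the likelihood does the tuning?*

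The answer depends on whether the bandwidth is fitted. Our contributions are as follows.

- We approximate the likelihood and the generalization error by two explicit deterministic quantities, uniformly over the hyperparameters that the likelihood can select (Theorem 1).
- With a fixed bandwidth, we give matching upper and lower bounds on the error. The saturation threshold drops from $s=1$ to $s=1/2$ (Theorem 2).
- With a fitted bandwidth, we give the error with its leading constant (Theorem 3). It is minimax with the exact constant for every $s>0$ and $\gamma>s$ (Corollary 4). Theorem 5 gives the matching lower bounds.

The table shows the exponent $\zeta$ in the error $d^{-\zeta}$ in two examples.

| | Likelihood, fixed bandwidth | Best ridge, fixed bandwidth | Likelihood, fitted bandwidth | Minimax |
|---|---|---|---|---|
| $s=1,\ \gamma=3$ | $5/3$ | $2$ | $2$ | $2$ |
| $s=2,\ \gamma=5$ | $8/3$ | $7/2$ | $4$ | $4$ |

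### 1.1 Related work

In large dimensions, Lu et al. (2024a) extended the rates of Zhang et al. (2024) to spectral algorithms, and showed that suitably stopped gradient flow is rate optimal. Lu et al. (2024b) found the Pinsker constant, using a spherical harmonic estimator whose weights depend on $s$, the radius and the noise level. Lu et al. (2026) described the whole regularization path, and Zhou et al. (2026) treated product kernels. These results concern a given kernel and deterministic tuning. Misiakiewicz and Saeed (2024) analyzed generalized cross-validation for a given kernel. Our separation of the kernel matrix into a low-degree part and an almost scalar high-degree part comes from Ghorbani et al. (2021).

In fixed dimension, Wahba (1985) showed that the likelihood undersmooths very smooth functions. Szabó et al. (2013) proved, in the white noise model and in our notation, that fitting the amplitude is rate optimal for $s<1$ and not for $s>1$. Pramanick and Karvonen (2026) and Qaqish et al. (2026) study the maximum likelihood bandwidth in fixed dimension. For $n\asymp d$ and pure-noise responses, Hodgkinson et al. (2023) computed the log-likelihood to order $n$. Our results depend on its terms of order $o(n)$.

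We also use two older ideas. A Gaussian process with a very flat kernel performs polynomial regression (Barthelmé et al., 2023). The benchmark in Theorem 3 is the blockwise linear oracle, which purpose-built Stein estimators mimic in sequence models (Tsybakov, 2009, Chapter 3). To our knowledge, neither the threshold $1/2$ nor the attainment of this oracle by ordinary likelihood tuning was known.

## 2 Preliminaries

**Assumption 1 (Data).** For fixed $\gamma,c_1,c_2>0$, we have $c_1d^\gamma\le n\le c_2d^\gamma$. The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S^d$, and $y_i=f(x_i)+\epsilon_i$. The errors are i.i.d. and independent of the inputs. Their law is fixed, centered and sub-Gaussian, with variance $\sigma^2>0$.

**Assumption 2 (Kernel).** The function $\Phi(u)=\sum_{j\ge0}a_ju^j$ is fixed, with all $a_j>0$ and $\sum_jja_j<\infty$.

For $h\in[0,1]$, let $K_h(x,x')=\Phi(h\langle x,x'\rangle)$. We call $h$ the bandwidth parameter. For $\Phi(u)=e^u$, the kernel $K_h$ is a multiple of the Gaussian kernel with length-scale $h^{-1/2}$.

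For $\theta=(\tau,v,h)$ in $\Theta=[0,\infty)\times[1/n,\infty)\times[0,1]$, define
$$\Sigma_\theta=\tau K_h(X,X)+vI,\qquad \hat f_\theta(x)=\tau K_h(x,X)\Sigma_\theta^{-1}y,$$
$$L(\theta)=\ln\det\Sigma_\theta+y^\top\Sigma_\theta^{-1}y .$$
Thus $\hat f_\theta$ is KRR with kernel $K_h$ and ridge $v/(n\tau)$, and $-L/2$ is the log marginal likelihood up to a constant.

We write $\hat f_{\rm fix}$ for the estimator at a minimizer of $L$ subject to $h=1$, and $\hat f_{\rm free}$ for the estimator at a minimizer over $\Theta$. Minimizers exist because $L$ is continuous and tends to infinity with $\tau+v$. Our results hold for every minimizer.

*Notations.* Constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on the fixed quantities in the assumptions. We always take $d$ sufficiently large. "With high probability" means with probability tending to one, uniformly over the functions $f$ allowed in the statement.

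### 2.1 Spherical harmonics and the source condition

Let $\{Y_{k,l}\}_{l\le N_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, and let $f_k$ be the degree-$k$ component of $f$. The sequence $N_k$ is nondecreasing, and $N_k\asymp d^k$ for fixed $k$. The kernel $K_h$ has an eigenvalue $\mu_k(h)$ on degree $k$. We put $\mu_k=\mu_k(1)$ and let $\mathcal H$ be the RKHS of $K_1$. Throughout, $m=\lceil\gamma\rceil$.

**Assumption 3 (Source condition).** For fixed $s,R,c_0>0$:

- (a) $\|f\|_{[\mathcal H]^s}^2=\sum_k\mu_k^{-s}\|f_k\|_{L^2}^2\le R^2$.
- (b) $\mu_k^{-s}\|f_k\|_{L^2}^2\ge c_0$ for $0\le k\le m$.

These conditions are implied by Assumption 5 of Zhang et al. (2024). Part (b) is used only in Theorem 2.

## 3 Main results

### 3.1 The likelihood and the generalization error in the general case

Define
$$S_k=\frac{n\|f_k\|_{L^2}^2}{\sigma^2},\qquad q_k=\frac{n\tau\mu_k(h)}{\sigma^2},\qquad w_k=\frac{q_k}{1+q_k},\qquad \nu=\frac{v+\tau\sum_{k\ge m}N_k\mu_k(h)}{\sigma^2}.$$
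With $\varphi(q)=\ln(1+q)-q/(1+q)$, our key quantities are
$$\Lambda(\theta)=\sum_k\big[N_k\varphi(q_k)+S_k(1-w_k)\big]+\frac n2(\nu-1)^2,$$
$$\mathcal R(\theta)=\sum_k\big[N_kw_k^2+S_k(1-w_k)^2\big].$$
In the notation of Zhang et al. (2024), $\mathcal R=\mathcal N_2(\lambda)+n\mathcal M_2(\lambda)/\sigma^2$ at $\lambda=\sigma^2/(n\tau)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\|f\|_{L^2}\le R$. Fix $a>0$. With high probability, every pair $\theta,\theta^\circ\in\Theta$ with $L(\theta)\le L(\theta^\circ)$ and $\Lambda(\theta^\circ)\le nd^{-a}$ satisfies*
$$\Lambda(\theta)\le\Lambda(\theta^\circ)+\Delta(\Lambda(\theta^\circ)),\qquad \Big|\frac n{\sigma^2}\|\hat f_\theta-f\|_{L^2}^2-\mathcal R(\theta)\Big|\le\Delta(\Lambda(\theta^\circ)),$$
*where $\Delta(u)=d^{-c}u+C(\sqrt u+\ln n)\ln n$.*

So the likelihood nearly minimizes $\Lambda$, while the resulting error is given by $\mathcal R$.

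### 3.2 Application to a fixed bandwidth

**Theorem 2 (Exact rates with a fixed bandwidth).** *Suppose that Assumptions 1–3 hold. Put $\bar s=\min\{s,1\}$, and let $p\ge0$ be the integer with $p(1+\bar s)<\gamma\le(p+1)(1+\bar s)$. With high probability:*

*(i) If $\gamma>\min\{s,1/2\}$, then $\|\hat f_{\rm fix}-f\|_{L^2}^2\asymp d^{-\zeta}$, where*
$$\zeta=\min\Big\{\gamma-p,\ \ \frac{\gamma-p+2p\bar s+1}{3},\ \ (p+1)\bar s\Big\}.$$

*(ii) If $\gamma\le\min\{s,1/2\}$, then $\|\hat f_{\rm fix}-f\|_{L^2}^2\le Cn^{-1}\ln^2n$.*

*Saturation at one half.* For $s\le1$, the minimax exponent is $\min\{\gamma-p,(p+1)s\}$. The middle term of $\zeta$ is strictly smaller exactly when
$$\tfrac12<\gamma-p(1+s)<3s-1 .$$
This interval is nonempty if and only if $s>1/2$. At $s=1$ it covers three quarters of each period, and the loss reaches a factor $d^{1/3}$. For example, when $n\asymp d$ the error is $n^{-2/3}$, whereas the best ridge gives $n^{-1}$ up to logarithms. For $s\ge1$, the rate no longer improves with $s$ and has no plateau.

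*The source of the loss.* The criterion $\Lambda$ charges the bias through $1-w_k$, while the error charges it through $(1-w_k)^2$. The likelihood therefore chooses too small a ridge and admits noise in degree $p+1$. Accordingly, for $1/2<s\le1$, the exponent $\zeta$ is what the formula of Lu et al. (2024a) would give for an algorithm of qualification $1/2$.

### 3.3 Application to a fitted bandwidth

Define the blockwise oracle error
$$\mathcal E^*(f)=\sum_{k\ge0}\frac{\|f_k\|_{L^2}^2\cdot\sigma^2N_k/n}{\|f_k\|_{L^2}^2+\sigma^2N_k/n}.$$

**Theorem 3 (Exact error with a fitted bandwidth).** *Suppose that Assumptions 1 and 2 hold and $\|f\|_{L^2}\le R$. If $\gamma$ is an integer, suppose also that $\sum_{k\ge\gamma}\|f_k\|_{L^2}^2\le d^{-a}$ for a fixed $a>0$. With high probability,*
$$\Big|\|\hat f_{\rm free}-f\|_{L^2}^2-\mathcal E^*(f)\Big|\le d^{-c}\mathcal E^*(f)+C\Big(\sqrt{\frac{\mathcal E^*(f)}n}+\frac1n\Big)\ln^2n .$$

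In particular, the error is $(1+o(1))\mathcal E^*(f)$ whenever $\mathcal E^*(f)\gg n^{-1}\ln^4n$.

For the minimax statement, take $p=\lfloor\gamma/(1+s)\rfloor$ and
$$\mathfrak M=\Big(\frac n{\sigma^2N_p}+\frac1{R^2\mu_p^s}\Big)^{-1}+R^2\mu_{p+1}^s .$$
By Theorem 3.1 of Lu et al. (2024b), $\mathfrak M$ is asymptotically equal to the minimax risk over the ball in Assumption 3(a).

**Corollary 4 (Adaptation with the Pinsker constant).** *Suppose that Assumptions 1, 2 and 3(a) hold for some $s>0$. With high probability, $\|\hat f_{\rm free}-f\|_{L^2}^2$ is at most $(1+d^{-c})\mathfrak M$ if $\gamma>s$, and at most $Cn^{-1}\ln^2n$ if $\gamma\le s$.*

Call an estimator *equivariant linear* if $\hat f(x)=\sum_iy_i\,\omega_i(X;x)$, where $\omega_i(OX;Ox)=\omega_i(X;x)$ for every orthogonal matrix $O$. This class contains every spectral algorithm with every inner product kernel and every deterministic tuning, including those chosen with knowledge of $f$.

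**Theorem 5 (Lower bounds).** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $f\in L^2$, every equivariant linear estimator satisfies $\mathbb E\|\hat f-f\|_{L^2}^2\ge\mathcal E^*(f)$.*

*(ii) If the noise is Gaussian and $\gamma>s$, then for every $\varepsilon>0$,*
$$\inf_{\hat f}\ \sup_{\|f\|_{[\mathcal H]^s}\le R}\mathbb P\big(\|\hat f-f\|_{L^2}^2\ge(1-\varepsilon)\mathfrak M\big)\to1,$$
*where the infimum is over all estimators.*

Theorem 5 uses classical Bayesian arguments. Part (ii) is an in-probability version of the bound of Lu et al. (2024b), included to match the form of Corollary 4.

*Why two kernel parameters suffice.* The oracle chooses a separate shrinkage factor for every degree. Since $N_{k+1}/N_k\asymp d$, at most one of these factors has to be accurate. The amplitude can set that factor, while a small $h$ retains the lower degrees and discards the higher ones. Moreover, $\Lambda$ and $\mathcal R$ have the same minimizer when the $q_k$ are unconstrained. Once the kernel family comes close enough to that minimizer, the mismatch behind Theorem 2 does no harm.

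## 4 Conclusion and discussion

In large dimensions, the saturation threshold of KRR depends on how it is tuned. It is $1$ under the best ridge, it is $1/2$ when the likelihood chooses the ridge, and there is no threshold when the likelihood also chooses the bandwidth.

Our upper bounds hold in probability and concern global maximizers of the likelihood. They assume independent sub-Gaussian noise, which is stronger than the variance condition of Zhang et al. (2024). We have not tried to remove the factor $\ln^2n$ in the parametric range. Two natural next questions are the asymptotics of the fitted bandwidth itself and the coverage of the resulting credible sets.

## Appendix

Appendix A proves Theorem 1, Appendix B its applications, and Appendix C the lower bounds. Appendix D states the standard facts (D1)–(D5) that we use.

By rescaling, we assume $\sigma=1$. For large $d$, every allowed $v$ then satisfies $v\ge n^{-2}$, and every $v\ge1/3$ is allowed. We write $\delta$ for $d^{-c}$, where $c>0$ may change between occurrences. Thus $\delta$ absorbs constants and powers of $\ln n$. We use
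$$\psi(z):=z-1-\ln z\ge\frac{(z-1)^2}{2\max\{z,1\}},\qquad \varphi(q_k)=\psi\Big(\frac1{1+q_k}\Big)\ge\frac{w_k^2}2. \tag{1}$$
In particular, $\mathcal R\le2\Lambda$.

## A Proof of Theorem 1

### A.1 Decomposition of the covariance

Let $P_k$ be the Gegenbauer polynomials with $P_k(1)=1$. The recurrence in (D1) gives $u^j=\sum_{k\le j}c_{jk}P_k(u)$, with $c_{jk}\ge0$, $\sum_kc_{jk}=1$ and $c_{kk}\ge2^{-k}$. Hence $b_k(h):=N_k\mu_k(h)=\sum_{j\ge k}a_jh^jc_{jk}$ and $b_k:=b_k(1)$ satisfy
$$2^{-k}a_kh^k\le b_k(h)\le h^kb_k,\qquad\sum_kb_k=\Phi(1). \tag{2}$$
For fixed $k$, this gives $\mu_k(h)\asymp(h/d)^k$ and $\sup_{j\ge k}\mu_j\lesssim d^{-k}$.

The subscripts $<$ and $\ge$ refer to the degrees $k<m$ and $k\ge m$. For example, $S_\ge=\sum_{k\ge m}S_k$. We have $N_<\le\delta n$ and $N_m\gtrsim n$.

Let $U_k=n^{-1/2}(Y_{k,l}(x_i))_{i,l}$ and $U=[U_0,\dots,U_{m-1}]$. Let $\Pi$ be the projection onto the range of $U$, and put $D=\operatorname{diag}(q_kI_{N_k})_{k<m}$. Let $Q_k$ have zero diagonal and off-diagonal entries $P_k(\langle x_i,x_j\rangle)$. The addition formula gives $U_kU_k^\top=(N_k/n)(I+Q_k)$, so
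$$\Sigma=I+UDU^\top+E,\qquad E=(\nu-1)I+\sum_{k\ge m}\tau b_k(h)Q_k .$$
Put $t=\tau b_m(h)$ and
$$e^2=n(\nu-1)^2+N_mq_m^2=n(\nu-1)^2+n^2t^2/N_m.$$
By (2), for $k\ge m$,
$$\tau b_k(h)\le Ctb_k,\qquad q_k\le Cq_m,\qquad \sum_{j>m}N_jq_j^2\le CN_mq_m^2/d. \tag{3}$$

Let $\beta_k$ and $\hat\beta_k$ be $\sqrt n$ times the degree-$k$ coefficient vectors of $f$ and $\hat f_\theta$. With $\alpha=\Sigma^{-1}y$, we have
$$\|\beta_k\|^2=S_k,\qquad\hat\beta_k=q_kU_k^\top\alpha,\qquad n\|\hat f_\theta-f\|_{L^2}^2=\|\hat\beta-\beta\|^2 .$$
Finally, write $\mathbf f=(f(x_i))_i=U\beta_<+\mathbf f_\ge$ and $\xi_k=U_k^\top\epsilon$.

**Lemma 6.** *With high probability, the following hold.*

*(a) $\|U^\top U-I\|\le\delta$, $\ \max_{i\ne j}|\langle x_i,x_j\rangle|\le d^{-1/4}$, and $\sum_{k\ge m}b_k\|Q_k\|\le\sqrt{n/N_m}\,\ln^Cn$.*

*(b) $\|\mathbf f_\ge\|^2\le S_\ge\ln n$, $\ \|U^\top\mathbf f_\ge\|^2\le\delta S_\ge$, and $|\|\epsilon\|^2-n|+|\mathbf f_\ge^\top\epsilon|\le\delta n$. Hence $\|\mathbf f\|^2+\|y\|^2\le Cn\ln n$.*

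*(c) For $k\le m$, $\ |\|\xi_k\|^2-N_k|\le\delta N_k+\sqrt{N_k}\ln n$ and $|\beta_k^\top\xi_k|\le\sqrt{S_k}\ln n$.*

*(d) For all $\theta\in\Theta$,*
$$\|E\|_F=(1+O(\delta))e,\qquad\|EU\|_F+\|U^\top E\epsilon\|\le\delta e,\qquad\|E\|\le en^{-1/2}\ln^Cn.$$

*Proof.* (a) Each row $u_i$ of $U$ has $\|u_i\|^2=N_</n$, and $\mathbb EU^\top U=I$. So the first claim follows from (D2). The second follows from the tail bound in (D1).

For all $k\ge m$, Laplace's formula gives
$$|P_k(u)|\le\mathbb E\big(u^2+(1-u^2)Z^2\big)^{m/2}\le C(u^2+1/d)^{m/2}.$$
Therefore $\mathbb E\max_{i,j}(Q_k)_{ij}^2\le C(\ln n/d)^m$. If $N_k\ge n$, then (D3) gives $\mathbb E\|Q_k\|\le\sqrt{n/N_m}\ln^Cn$, uniformly in $k$.

If $N_k<n$, then $k=m$ and $n\asymp N_m$. Split the sample into boundedly many groups of size at most $N_m$. The norm of the Gram matrix $I+Q_m$ is at most the sum of the norms of the group Gram matrices, so the same bound holds. Now sum against $b_k$ and apply Markov's inequality.

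(b) Use the Markov and Chebyshev inequalities with
$$\mathbb E\|\mathbf f_\ge\|^2=\mathbb E(\mathbf f_\ge^\top\epsilon)^2=S_\ge,\qquad\mathbb E\|U^\top\mathbf f_\ge\|^2=S_\ge N_</n,\qquad\operatorname{Var}\|\epsilon\|^2\le Cn.$$

(c) We have $\|\xi_k\|^2=(N_k/n)(\|\epsilon\|^2+\epsilon^\top Q_k\epsilon)$. Apply Chebyshev's inequality with $\mathbb E(\epsilon^\top Q_k\epsilon)^2\le2n^2/N_k$ and $\mathbb E(\beta_k^\top\xi_k)^2=S_k$.

(d) We have $\mathbb E\|Q_k\|_F^2=n(n-1)/N_k$. The entries of $Q_m$ above the diagonal are pairwise independent by rotation invariance, and their fourth moments are $O(N_m^{-2})$. So, with high probability,
$$\|Q_m\|_F=(1+O(\delta))\frac n{\sqrt{N_m}},\qquad\sum_{k>m}b_k\|Q_k\|_F\le\frac{\delta n}{\sqrt{N_m}}.$$
Since each $Q_k$ has zero trace, (3) gives the first claim.

Given $x_i$, the vectors $(Q_k)_{ij}u_j$, $j\ne i$, are independent, and they are centered when $k\ge m$. Hence
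$$\mathbb E\|Q_kU\|_F^2=\mathbb E\|U^\top Q_k\epsilon\|^2=(n-1)N_</N_k .$$
By Markov's inequality, $\sum_{k\ge m}b_k(\|Q_kU\|_F+\|U^\top Q_k\epsilon\|)\le\delta n/\sqrt{N_m}$ with high probability. Also $\|U\|_F+\|U^\top\epsilon\|\le\delta\sqrt n$. With (3), these give the second claim. The third follows from (a) and (3). None of the events used depends on $\theta$. ∎

We work on this event from now on. By (a) and (3), for $j\ge m$,
$$\sum_{k\ge j}\|\hat\beta_k\|^2=\sum_{k\ge j}\frac{n\tau^2b_k(h)^2}{N_k}\,\alpha^\top(I+Q_k)\alpha\le\frac{nt^2}{N_j}\|\alpha\|^2\ln^Cn. \tag{4}$$

### A.2 Localization

Let $\Theta_0=\{\theta\in\Theta:\tau,v\le\exp(n^2)\}$ and $T=6\ln n$. Let $M=M_\theta$ be obtained from $\Sigma_\theta^{-1}$ by replacing each eigenvalue $z$ with $\min\{z,T\}$.

**Lemma 7.** *With high probability, for all $\theta\in\Theta_0$,*
$$\big|y^\top My-\|\epsilon\|^2-\operatorname{tr}(M-I)-\mathbf f^\top M\mathbf f\big|\le C\big(\|M-I\|_F+\|M\mathbf f\|\big)\sqrt{\ln n}+C(1+\|M\|)\ln n .$$

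*Proof.* We construct a net that depends only on $X$. Let $H_j$ be the matrix with entries $\langle x_i,x_{i'}\rangle^j$, so that $0\preceq H_j\preceq nI$. For $J=\lceil4\gamma\rceil+1$, Lemma 6(a) and Gershgorin's theorem give $H_J\succeq I/2$. Therefore
$$0\preceq h\,\partial_hK_h(X,X)=\sum_jja_jh^jH_j\preceq JK_h(X,X)+Cnh^JI\preceq CnK_h(X,X).$$
So the derivatives of $\Sigma$ in $\ln\tau$, $\ln v$ and $\ln h$ lie between $0$ and $Cn\Sigma$. Those of $\Sigma^{-1}$ then have norm at most $Cn^3$.

Raising $\tau$ and $h$ to at least $\exp(-2n^2)$ changes $\Sigma^{-1}$ by at most $Cn^5\exp(-n^2)$ in norm. After this change, the three logarithms lie in a cube of side $3n^2$. Hence $\{\Sigma_\theta^{-1}:\theta\in\Theta_0\}$ has an $n^{-3}$-net in Frobenius norm with at most $n^C$ elements. The same is true of $\{M_\theta\}$, because the truncation is the projection onto the convex set of symmetric matrices $\preceq TI$.

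The expression in the lemma equals $\epsilon^\top(M-I)\epsilon-\operatorname{tr}(M-I)+2\mathbf f^\top M\epsilon$. Apply (D4) conditionally on $X$, with a union bound over the net. By Lemma 6(b), passing to the nearest net point changes both sides by at most $1$. ∎

Call $\theta$ *regular* if $\theta\in\Theta_0$ and $e^2\le nd^{-b}$ for a fixed $b>0$. Later constants may depend on $b$.

**Lemma 8.** *For every $a>0$ there is $b>0$ such that, on the events above, each $\theta\in\Theta$ with $L(\theta)\le\|\epsilon\|^2+nd^{-a}$ is regular.*

*Proof.* All eigenvalues of $\Sigma$ are at least $n^{-2}$, and the largest is at least $\tau a_0+v$. Thus $L\ge n^2/2$ outside $\Theta_0$, and so $\theta\in\Theta_0$.

For $u\ge n^{-2}$ and $z=\min\{1/u,T\}$, we claim that $\ln u+z-1\ge(z-1)^2/(2T)$. If $z=1/u$, this follows from (1). Otherwise the left side is at least $T-1-2\ln n\ge T/2$. Summing over the eigenvalues of $\Sigma$ gives
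$$\ln\det\Sigma+\operatorname{tr}(M-I)\ge\|M-I\|_F^2/(2T).$$
Also $\Sigma^{-1}\succeq M$ and $\mathbf f^\top M\mathbf f\ge\|M\mathbf f\|^2/T$. Lemma 7 now yields
$$L(\theta)-\|\epsilon\|^2\ge\|M-I\|_F^2/(4T)-C\ln^2n .$$

Choose $\eta=d^{-c}$ with $c$ small enough that $\|M-I\|_F^2\le n\eta^3$ and $N_<\le n\eta$. Then all but $n\eta$ eigenvalues of $\Sigma$ lie within $2\eta$ of $1$. The matrix $UDU^\top$ has rank at most $n\eta$. By interlacing, all but $3n\eta$ eigenvalues of $E$ lie in $[-2\eta,2\eta]$. Lemma 6(d) gives
$$e^2/2\le\|E\|_F^2\le4n\eta^2+3\eta e^2\ln^{C}n .$$
Hence $e^2\le16n\eta^2$. ∎

For regular $\theta$, Lemma 6(d) and (3) give $\|E\|\le\delta$ and $\sup_{k\ge m}q_k\le\delta$. Consequently $M=\Sigma^{-1}\preceq2I$, and
$$\frac n2(\nu-1)^2+\sum_{k\ge m}N_k\varphi(q_k)=(1+O(\delta))\frac{e^2}2,\qquad\sum_{k\ge m}S_k(1-w_k)=(1+O(\delta))S_\ge. \tag{5}$$
In particular, $e^2+S_\ge\le C\Lambda$.

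### A.3 The likelihood

**Lemma 9.** *Let $L_0=\|\epsilon\|^2+\|\mathbf f_\ge\|^2-S_\ge$. Every regular $\theta$ satisfies $|L(\theta)-L_0-\Lambda(\theta)|\le\Delta(\Lambda(\theta))$.*

*Proof.* **Step 1: the determinant.** Put $\mathcal D(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}-I)$, $\Sigma_0=I+UDU^\top$ and $A=\Sigma_0^{-1}$.

The nonzero eigenvalues of $UDU^\top$ are those of $D^{1/2}U^\top UD^{1/2}$, which lies between $(1-\delta)D$ and $(1+\delta)D$. Since $0\le q\varphi'(q)\le2\varphi(q)$,
$$\mathcal D(\Sigma_0)=(1+O(\delta))\sum_{k<m}N_k\varphi(q_k).$$
Let $F=A^{1/2}EA^{1/2}$, so that $\|F\|\le\delta$. Expanding $\ln\det(I+F)$ and $(I+F)^{-1}$ to second order gives
$$\mathcal D(\Sigma)-\mathcal D(\Sigma_0)=\tfrac12\|F\|_F^2+\operatorname{tr}\big[(I-A)(F-F^2)\big]+O(\delta e^2).$$
The contraction $A^{1/2}$ commutes with $\Pi$ and is the identity on the kernel of $\Pi$. Thus
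$$\|F-E\|_F+\|F\Pi\|_F\le3\|E\Pi\|_F\le6\|EU\|_F\le\delta e.$$
By (1), $\|I-A\|_F^2\le2\mathcal D(\Sigma_0)$. So the trace term is at most $2\|I-A\|_F\|F\Pi\|_F\le\delta\Lambda$ in absolute value. With (5), we obtain
$$\mathcal D(\Sigma)=\sum_kN_k\varphi(q_k)+\tfrac n2(\nu-1)^2+O(\delta\Lambda).$$

**Step 2: the signal.** We have $\mathbf f^\top\Sigma^{-1}\mathbf f=(1+O(\delta))\mathbf f^\top A\mathbf f$ and
$$\mathbf f^\top A\mathbf f=\min_u\big\{\|U(\beta_<-D^{1/2}u)+\mathbf f_\ge\|^2+\|u\|^2\big\}.$$
By Lemma 6(a,b), uniformly in $z$,
$$\|Uz+\mathbf f_\ge\|^2=(1+O(\delta))\|z\|^2+\|\mathbf f_\ge\|^2+O(\delta S_\ge).$$
The minimum of $\|\beta_<-D^{1/2}u\|^2+\|u\|^2$ is $\sum_{k<m}S_k(1-w_k)$. Using (5) and $\|\mathbf f_\ge\|^2\le C\Lambda\ln n$, we get
$$\mathbf f^\top\Sigma^{-1}\mathbf f=\sum_kS_k(1-w_k)+\|\mathbf f_\ge\|^2-S_\ge+O(\delta\Lambda).$$

**Step 3: the noise.** By (1) and the first two steps,
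$$\|M-I\|_F^2\le4\mathcal D(\Sigma)\le C\Lambda,\qquad\|M\mathbf f\|^2\le2\mathbf f^\top M\mathbf f\le C\Lambda\ln n.$$
Lemma 7 therefore gives
$$L=\|\epsilon\|^2+\mathcal D(\Sigma)+\mathbf f^\top\Sigma^{-1}\mathbf f+O\big((\sqrt\Lambda+1)\ln n\big).$$
Substituting Steps 1 and 2 proves the lemma. ∎

### A.4 The generalization error

**Lemma 10.** *Every regular $\theta$ satisfies $|\|\hat\beta-\beta\|^2-\mathcal R(\theta)|\le\Delta(\Lambda(\theta))$.*

*Proof.* Put $\Gamma=\sqrt\Lambda+\ln n$. Define $\tilde\beta_k=w_k(\beta_k+\xi_k)$ for $k\le m$, and $\tilde\beta_k=0$ for $k>m$. For $k\le m$,
$$\|\tilde\beta_k-\beta_k\|^2=w_k^2\|\xi_k\|^2+(1-w_k)^2S_k-2w_k(1-w_k)\beta_k^\top\xi_k .$$
Apply Lemma 6(c) to these degrees, and (3) with $q_k\le\delta$ to the others. This gives
$$\big|\|\tilde\beta-\beta\|^2-\mathcal R\big|\le\delta\Lambda+C\sqrt{\mathcal R}\ln n.$$
In particular $\|\tilde\beta-\beta\|\le C\Gamma$. It remains to prove that $\|\hat\beta-\tilde\beta\|\le\delta\Gamma$.

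*Degrees below $m$.* Let $z=\|\hat\beta_<-\beta_<\|$. The equation $\Sigma\alpha=y$ reads
$$(I+E)(\alpha-\epsilon)=U(\beta_<-\hat\beta_<)+\mathbf f_\ge-E\epsilon. \tag{6}$$
By Lemma 6, this gives $\|\alpha-\epsilon\|\le(z+\Gamma)\ln^Cn$. Multiplying (6) by $DU^\top$ and using $\hat\beta_<=DU^\top\alpha$, we find
$$\hat\beta_<-\tilde\beta_<=D(I+D)^{-1}\Big[(U^\top U-I)(\beta_<-\hat\beta_<)+U^\top\mathbf f_\ge-U^\top E\epsilon-U^\top E(\alpha-\epsilon)\Big].$$
The right side has norm at most $\delta(z+\Gamma)$. Hence $z\le C\Gamma+\delta(z+\Gamma)$, so $z\le C\Gamma$. Thus $\|\hat\beta_<-\tilde\beta_<\|\le\delta\Gamma$.

*Degree $m$.* We have
$$\hat\beta_m-\tilde\beta_m=q_mU_m^\top(\alpha-\epsilon)-w_m(\beta_m-q_m\xi_m).$$
Here $q_m^2\|U_m\|^2\le(e^2/n)(1+\|Q_m\|)\le\delta$. Also $w_m\le\delta$ and $\|\beta_m\|+q_m\|\xi_m\|\le C\Gamma$. So this difference has norm at most $\delta\Gamma$.

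*Degrees above $m$.* Since $\|\alpha\|\le2\|y\|$, inequality (4) with $j=m+1$ gives $\sum_{k>m}\|\hat\beta_k\|^2\le\delta e^2\le\delta\Gamma^2$. ∎

### A.5 Final proof of Theorem 1

Write $\Lambda^\circ=\Lambda(\theta^\circ)\le nd^{-a}$. At $\theta^\circ$ we have $\varphi(q_0)\le n$ and $v\le\nu\le2$, so $\theta^\circ\in\Theta_0$. Since $N_m\gtrsim n$, we also have $q_m\le1$, and then $e^2\le8\Lambda^\circ$ by (1). Thus $\theta^\circ$ is regular.

Lemma 9 and Lemma 6(b) give $L(\theta)\le L(\theta^\circ)\le\|\epsilon\|^2+\delta n$. By Lemma 8, $\theta$ is regular too. Applying Lemma 9 at both points yields
$$\Lambda(\theta)\le\Lambda^\circ+\Delta(\Lambda^\circ)+\Delta(\Lambda(\theta)).$$
Since $\Delta(u)\le u/2+C\ln^2n$, we get $\Lambda(\theta)\le C(\Lambda^\circ+\ln^2n)$. Hence $\Delta(\Lambda(\theta))\le C\Delta(\Lambda^\circ)$. The last display and Lemma 10 prove the theorem, after adjusting the constants. ∎

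## B Proofs of the applications

Put $r_k=S_k/N_k$ and $z_k=(1+r_k)/(1+q_k)$, and define
$$\Lambda_*=\sum_kN_k\ln(1+r_k),\qquad\mathcal R_*=\sum_k\frac{N_kr_k}{1+r_k}=n\mathcal E^*(f).$$
Direct calculation gives
$$\Lambda-\Lambda_*=\sum_kN_k\psi(z_k)+\frac n2(\nu-1)^2,\qquad\mathcal R-\mathcal R_*=\sum_k\frac{N_k(z_k-1)^2}{1+r_k}.$$
Since $\max\{z_k,1\}\le1+r_k$, inequality (1) shows that, for every $\theta$,
$$0\le\mathcal R(\theta)-\mathcal R_*\le2\big(\Lambda(\theta)-\Lambda_*\big). \tag{7}$$

### B.1 Proof of Theorem 2

Here $h=1$. Write $\Lambda=\Lambda_1(\tau)+\frac n2(\nu-1)^2$, and define
$$V=\sum_kN_kw_k^2,\qquad W=\sum_kS_k(1-w_k),\qquad B=\sum_kS_kw_k(1-w_k).$$
The function $V$ increases with $\tau$, and $W$ decreases. Moreover,
$$B\le W,\qquad\mathcal R=V+W-B,\qquad\tau\Lambda_1'(\tau)=V-B .$$
When $\tau$ changes by a factor of at most $2$, $V$ changes by a factor of at most $4$ and $B$ by a factor of at most $2$. Call $\tau$ *admissible* if $\tau\sum_{k\ge m}b_k\le2/3$. For such $\tau$, some $v\ge1/3$ gives $\nu=1$.

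**Step 1: a reference point.** Put $g=\gamma-p(1+\bar s)$ and $u=\min\{g,(g+1)/3\}\in(0,1]$. Define
$$\tau_1=\frac{d^{\,p+u-\gamma}}{3\Phi(1)},\qquad\rho_1=d^{\,p+g-u},\qquad\rho_2=d^{\,p+g-\bar s},\qquad\rho=\max\{\rho_1,\rho_2\}=d^{\gamma-\zeta}.$$
Since $p+u\le\gamma$, the value $2\tau_1$ is admissible. Note that $p+1\le m$. Assumption 3 gives $S_k\asymp d^{\gamma-ks}$ for $k\le p+1$, and $\sum_{k>p}S_k\lesssim\rho_2$.

At $\tau_1$ we have $q_k\asymp d^{\,p+u-k}$ for $k\le p+1$. By (2), $\sum_{k>p}N_kq_k^2\lesssim d^{\,p+2u-1}$. Since $\max\{0,2u-1\}=g-u$,
$$V(\tau_1)\asymp d^p+d^{\,p+2u-1}\asymp\rho_1 .$$
The degrees $k\le p$ contribute order $\sum_{k\le p}d^{\gamma-p-u+k(1-s)}\asymp\rho_1$ to $W(\tau_1)$. If $s\le1$, degree $p+1$ contributes order $\rho_2$. If $s>1$, then $\rho_2\le\rho_1$. In both cases $W(\tau_1)\asymp\rho$.

Since $\varphi(q_k)\le Cw_k^2\ln(2+q_k)$, we get $\Lambda_1(\tau_1)\le C\rho\ln n\le\delta n$. So Theorem 1 applies.

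If $\gamma\le\min\{s,1/2\}$, then $\rho=1$, and part (ii) follows from Theorem 1 and $\mathcal R\le2\Lambda$. Otherwise $\rho$ is a positive power of $d$, and $\Delta(C\rho\ln n)=o(\rho)$. Let $\hat\tau$ be the fitted amplitude. For an admissible $\tau$, apply Theorem 1 with whichever of $\tau$ and $\tau_1$ has the smaller $\Lambda_1$. This gives, uniformly over admissible $\tau$,
$$\Lambda_1(\hat\tau)\le\Lambda_1(\tau)+o(\rho),\qquad n\|\hat f_{\rm fix}-f\|_{L^2}^2=\mathcal R(\hat\tau)+o(\rho). \tag{8}$$
It remains to show that $\mathcal R(\hat\tau)\asymp\rho$. Below, quantities without an argument are evaluated at $\hat\tau$.

**Step 2: the case $\hat\tau\ge\tau_1$.** By Theorem 1, $\Lambda=o(n)$ at the minimizer. So the fitted $\nu$ is at most $4/3$, and $\hat\tau/2$ is admissible. By (8),
$$(V/4-2B)\ln2\le\Lambda_1(\hat\tau)-\Lambda_1(\hat\tau/2)\le o(\rho).$$
Since $B\le W\le W(\tau_1)\lesssim\rho$, we obtain $\mathcal R\le V+W\lesssim\rho$.

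Conversely, $\mathcal R\ge V(\tau_1)\gtrsim\rho_1$. This suffices when $s>1$. When $s\le1$, we also have $\mathcal R\ge\mathcal R_*\ge\frac12\min\{N_{p+1},S_{p+1}\}\gtrsim\rho_2$.

**Step 3: the case $\hat\tau<\tau_1$.** Now $2\hat\tau$ is admissible, and (8) gives
$$(B/2-4V)\ln2\le\Lambda_1(\hat\tau)-\Lambda_1(2\hat\tau)\le o(\rho).$$
So $B\le8V+o(\rho)$. The lower bound follows from
$$\rho\lesssim W(\tau_1)\le W=\mathcal R-V+B\le8\mathcal R+o(\rho).$$

For the upper bound, $V\le V(\tau_1)\lesssim\rho$, and hence $B\lesssim\rho$. We split the bias $\sum_kS_k(1-w_k)^2$ into three parts.

- The degrees $k>p$ contribute $O(\rho_2)$.
- The degrees $k\le p$ with $w_k\ge1/2$ contribute at most $B$.
- A degree $k\le p$ with $w_k<1/2$ has $S_k\le2\Lambda_1(\hat\tau)\le C\rho\ln n$. Both $S_k$ and $\rho$ have the order of fixed powers of $d$, so this forces $S_k\lesssim\rho$.

Hence $\mathcal R\lesssim\rho$. ∎

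### B.2 Proof of Theorem 3

**Step 1: the case $S_\ge\le Cnd^{-a}$.** We construct $\theta^\circ$ with
$$\Lambda(\theta^\circ)-\Lambda_*\le\delta\mathcal R_*+1. \tag{9}$$
Let $\eta=d^{-\min\{a,1\}/2}$. Then $r_k<\eta$ for all $k\ge m$. For any degree with $r_k<\eta$, the bound $\varphi(q)\le q$ gives
$$N_k\psi(z_k)\le N_kq_k+N_k\big(r_k-\ln(1+r_k)\big)\le N_kq_k+\eta\,\frac{N_kr_k}{1+r_k}. \tag{10}$$
If all $r_k<\eta$, take $\tau=0$ and $v=1$. Then (10) gives (9).

Otherwise, let $j<m$ be the largest degree with $r_j\ge\eta$. Take $h=n^{-2}$, and choose $\tau$ so that $q_j=r_j$. By (2),
$$\sum_{k>j}N_kq_k=n\tau\sum_{k>j}b_k(h)\le ChN_jq_j=ChS_j\le C/n .$$
So we can choose $v\ge1/3$ with $\nu=1$. We now bound the contributions to $\Lambda-\Lambda_*$.

- By (10), the degrees above $j$ contribute at most $C/n+\eta\mathcal R_*$.
- Degree $j$ contributes zero.
- For $k<j$, we have $q_k\asymp r_j(dn^2)^{j-k}$, so $r_k\le q_k\le n^C$. Hence $z_k\le1$ and $\psi(z_k)\le\ln(1+q_k)\le C\ln n$. These degrees contribute at most $CN_j\ln n/d$. This is at most $\delta\mathcal R_*$, because $\mathcal R_*\ge\eta N_j/2$.

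This proves (9).

Since $r_k\le Cn$, we have $\Lambda_*\le C\mathcal R_*\ln n$. Also $\mathcal R_*\le N_<+S_\ge\le\delta n$. So Theorem 1 applies to $\theta^\circ$, with
$$\Delta(\Lambda(\theta^\circ))\le\delta\mathcal R_*+C(\sqrt{\mathcal R_*}+1)\ln^2n .$$
Together with (7) and (9), it gives the claimed bound. This settles the case of integer $\gamma$.

**Step 2: a cruder bound for non-integer $\gamma$.** Now $n/N_m\le\delta$, and $f$ is arbitrary with $\|f\|_{L^2}\le R$. In this step the exponents in $\delta$ depend only on $\gamma$. For any $\theta$, write
$$\Sigma=\nu(A^{-1}+E'),\qquad A=(I+\nu^{-1}UDU^\top)^{-1},\qquad E'=\nu^{-1}\sum_{k\ge m}\tau b_k(h)Q_k .$$
Since $t\le\nu$, Lemma 6(a) and (3) give $\|E'\|\le\delta$. Therefore
$$L=n\ln\nu+\ln\det A^{-1}+(1+O(\delta))\,y^\top Ay/\nu+O(\delta n). \tag{11}$$
Lemma 6 also gives $\|\Pi(\epsilon+\mathbf f_\ge)\|^2\le\delta n$. Hence $\nu_0:=\|(I-\Pi)y\|^2/n$ lies in $[1/2,\,C\ln n]$.

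Consider $h=1/n$ and $\tau=n^{m-1}$, with $v$ chosen so that $\nu=\nu_0$. By (2), this $v$ is allowed, and $cn/N_<\le q_k\le n^C$ for $k<m$. Thus $\|A\Pi\|\le\delta$ and $\ln\det A^{-1}\le\delta n$. So $\min L\le n\ln\nu_0+n+\delta n$.

On the other hand, (11) gives $L\ge n\ln(y^\top Ay/n)+n-\delta n$ at every $\theta$. Moreover, $y^\top Ay\ge n\nu_0+\|A\Pi y\|^2$. Hence a minimizer satisfies $\|A\Pi y\|^2\le\delta n$.

At this minimizer, $\|\nu\alpha\|\le2\|y\|$ and $\nu\alpha=Ay-AE'\nu\alpha$. Up to errors of norm $\delta\sqrt n$, we therefore have
$$U\hat\beta_<=y-(I+E')\nu\alpha\ \approx\ y-Ay\ \approx\ \Pi y\ \approx\ U\beta_< .$$
Since $t\le\nu$, inequality (4) with $j=m$ gives $\sum_{k\ge m}\|\hat\beta_k\|^2\le\delta n$. Hence $\|\hat\beta-\beta\|^2=S_\ge+O(\delta n)$. Also $|\mathcal R_*-S_\ge|\le N_<+S_\ge^2/N_m\le\delta n$. So, for some $a>0$ depending only on $\gamma$,
$$\big|\|\hat\beta-\beta\|^2-\mathcal R_*\big|+|\mathcal R_*-S_\ge|\le nd^{-2a}.$$
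If $S_\ge>nd^{-a}$, the right side is at most $2d^{-a}\mathcal R_*$, which proves the theorem. Otherwise Step 1 applies. ∎

### B.3 Proof of Corollary 4

By (2), Assumption 3(a) gives $\|f\|_{L^2}\le C$ and $S_\ge\le Cnd^{-ms}$. So Theorem 3 applies. For large $d$ we have $\sup_{k>p}\mu_k=\mu_{p+1}$, and therefore
$$\mathcal R_*\le\sum_{k<p}N_k+\Big(\frac1{N_p}+\frac1{nR^2\mu_p^s}\Big)^{-1}+nR^2\mu_{p+1}^s .$$
The middle term has order $d^p$, so $\mathcal R_*\le(1+C/d)\,n\mathfrak M$. Finally, $n\mathfrak M\asymp d^p+d^{\gamma-(p+1)s}$. This grows as a positive power of $d$ if $\gamma>s$, and it is bounded if $\gamma\le s$. ∎

## C Proof of the lower bounds

Fix $X$. Suppose that $\beta$ is random and independent of the noise, with $\mathbb E\beta\beta^\top=\operatorname{diag}(r_kI_{N_k})$. Let $u_{k,l}$ be the $l$-th column of $U_k$. Every vector $\omega\in\mathbb R^n$ satisfies
$$\mathbb E(\omega^\top y-\beta_{k,l})^2\ge r_k(1-\omega^\top u_{k,l})^2+\|\omega\|^2\ge\frac{r_k}{1+r_k\|u_{k,l}\|^2}.$$
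The addition formula gives $\sum_l\|u_{k,l}\|^2=N_k$. By Jensen's inequality, every estimator that is linear in $y$ satisfies
$$\mathbb E\|\hat\beta-\beta\|^2\ge\sum_k\frac{N_kr_k}{1+r_k}. \tag{12}$$

*Proof of Theorem 5(i).* By equivariance, the risk at $f$ equals the average risk at $f\circ O$, where $O$ is Haar distributed. The spaces of spherical harmonics are irreducible and pairwise inequivalent. By Schur's lemma, the scaled coefficients of $f\circ O$ have the second moments above, with $r_k=S_k/N_k$. Now apply (12). ∎

*Proof of Theorem 5(ii).* We may assume $\varepsilon<1$. Give the $\beta_{k,l}$ independent $N(0,r_k)$ priors, with all $r_k=0$ except as follows.

- If $\gamma=p(1+s)$, take $r_p=(1-\varepsilon/2)\,nR^2\mu_p^s/N_p$.
- Otherwise, take $r_p=\ln n$ and $r_{p+1}=(1-\varepsilon/2)\,nR^2\mu_{p+1}^s/N_{p+1}$.

In both cases $\|f\|^2_{[\mathcal H]^s}\to(1-\varepsilon/2)R^2$ in prior probability. So the prior mass of the ball tends to one.

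The posterior is Gaussian, with a mean that is linear in $y$ and a covariance $G$ that depends only on $X$. By (12),
$$\operatorname{tr}G\ge(1-\varepsilon/2-o(1))\,n\mathfrak M\ge d^c,\qquad\|G\|\le\max_kr_k\le\ln n.$$
By (D5), the posterior probability that $\|\hat\beta-\beta\|^2\le(1-\varepsilon)n\mathfrak M$ is at most the probability that $\|N(0,G)\|^2\le(1-\varepsilon)n\mathfrak M$. This variable has mean $\operatorname{tr}G$ and variance at most $2\|G\|\operatorname{tr}G$. Chebyshev's inequality shows that the probability tends to zero, uniformly in $X$ and in the estimator. ∎

## D Auxiliary results

**(D1) Facts on the sphere** (see Dai and Xu, 2013, for the identities). We have
$$\sum_lY_{k,l}(x)Y_{k,l}(x')=N_kP_k(\langle x,x'\rangle),\qquad(2k+d-1)uP_k=(k+d-1)P_{k+1}+kP_{k-1}.$$
Laplace's formula states that $P_k(u)=\mathbb E(u+iZ\sqrt{1-u^2})^k$, where $Z$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. For independent uniform $x,x'\in\mathbb S^d$,
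$$\mathbb EP_k(\langle x,x'\rangle)^2=1/N_k,\qquad\mathbb P(|\langle x,x'\rangle|>u)\le2\exp(-du^2/2).$$

**(D2) Matrix Chernoff bound** (Tropp, 2012). Let $u_i\in\mathbb R^N$ be independent, with $\|u_i\|^2\le b$ and $\mathbb E\sum_iu_iu_i^\top=I$. For $0<\eta<1$,
$$\mathbb P\Big(\Big\|\sum_iu_iu_i^\top-I\Big\|>\eta\Big)\le2N\exp\Big(-\frac{\eta^2}{3b}\Big).$$

**(D3) Gram matrices** (Vershynin, 2012, Theorem 5.62). Let $G$ be the Gram matrix of $n\le N$ independent unit vectors in $\mathbb R^N$, each with second moment matrix $I/N$. For an absolute constant $C$,
$$\mathbb E\|G-I\|\le C\Big(\ln n\cdot\mathbb E\max_i\sum_{j\ne i}G_{ij}^2\Big)^{1/2}.$$

**(D4) Hanson–Wright and sub-Gaussian bounds** (Rudelson and Vershynin, 2013; Vershynin, 2012). Let $\epsilon$ have i.i.d. centered sub-Gaussian coordinates of variance one. For a fixed matrix $A$, vector $z$ and $u>0$, with probability at least $1-4\exp(-u)$,
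$$|\epsilon^\top A\epsilon-\operatorname{tr}A|\le C(\|A\|_F\sqrt u+\|A\|u),\qquad|z^\top\epsilon|\le C\|z\|\sqrt u .$$

**(D5) Anderson's inequality** (Anderson, 1955). Among all balls of a given radius, a centered Gaussian measure gives the largest mass to the ball centered at the origin.

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich (2023). Gaussian process regression in the flat limit. *Ann. Statist.* 51.
- F. Dai and Y. Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- L. Hodgkinson, C. van der Heide, F. Roosta and M. W. Mahoney (2023). Monotonicity and double descent in uncertainty estimation with Gaussian processes. *ICML.*
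- W. Lu, H. Zhang, Y. Li and Q. Lin (2024a). On the saturation effects of spectral algorithms in large dimensions. *NeurIPS.*
- W. Lu, J. Ding, H. Zhang and Q. Lin (2024b). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
- W. Lu, Q. Lin, Y. Xia and D. Huang (2026). Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212.
- T. Misiakiewicz and B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- S. Pramanick and T. Karvonen (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.
- A. Qaqish, S. Banerjee and D. Li (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
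- C. E. Rasmussen and C. K. I. Williams (2006). *Gaussian Processes for Machine Learning.* MIT Press.
- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- B. Szabó, A. van der Vaart and H. van Zanten (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- G. Wahba (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* 13.
- H. Zhang, Y. Li, W. Lu and Q. Lin (2024). Optimal rates of kernel ridge regression under source condition in large dimensions. arXiv:2401.01270.
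- Y. Zhou, Y. Li, Y. Cheng and Q. Lin (2026). Large dimensional kernel ridge regression: extending to product kernels. arXiv:2605.14524.
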